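\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\aown}{\alpha_{\mathrm{own}}}
\newcommand{\across}{\alpha_{\mathrm{cross}}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\begin{document}

\title{Cross-Inventory Effects and a Sharp Complexity Threshold for Constant Elasticity Markdown Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic multi-item markdown with a common price exponent $-\gamma<-1$, nonnegative log-linear inventory effects and optional substitution through a price index. Let every item have own inventory effect $\aown$ and total cross-inventory effect at most $\across$. If $\across\le 1+\aown/(\gamma-1)$, the problem has a fully polynomial approximation scheme. For every larger $\across$ it is NP-hard to approximate within some constant factor. We also show that the one-item constant revenue curve, applied to all items at once, earns an explicit fraction of the optimum that depends on two category-level elasticities only. Assuming the Unique Games Conjecture, any larger fraction is NP-hard to guarantee when these two elasticities are fixed and $\gamma$ is part of the input.
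\end{abstract}

\section{Introduction}

A retailer who clears a category of related items faces two kinds of interaction. The price of one item moves the demand for the others, and so does its remaining stock. Kushkuley and Wu \cite{KW} treated this as a variational problem. They found a time invariant of its Euler--Lagrange equations and, for special initial inventories, a closed form solution on which every item has constant revenue. For the general case they pointed to direct numerical methods, adding that cross effects are difficult to estimate. Since their optimality conditions are only necessary, three questions remain.
\begin{itemize}
\item[-] For which elasticities and inventory effects can an optimal markdown actually be computed?
\item[-] Is a constant revenue solution of the first order conditions optimal?
\item[-] How much revenue can be secured without the individual cross effects, and can an efficient algorithm that knows them guarantee more?
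\end{itemize}

We answer them for constant elasticity demand with a common price exponent $-\gamma<-1$, a nonnegative inventory effect matrix $\alpha$ and optional substitution through a price index (model (\ref{model}) below). Suppose that the diagonal entries of $\alpha$ equal $\aown$ and that its off-diagonal row sums are at most $\across$. Our main result, Theorem \ref{threshold}, is that for every $\gamma>1$ the inequality
\begin{equation}\label{cond}
\across\;\le\;1+\frac{\aown}{\gamma-1}
\end{equation}
is the exact boundary of tractability. When it holds, the problem is concave in suitable coordinates. When it fails, by however little, there is no polynomial time approximation scheme unless P${}={}$NP. The hardness comes from a negative answer to the second question. In a ring of items, a constant revenue solution can be improved by a wave of discounts that travels around the ring. Symmetric instances then have several optimal policies, and choosing among them encodes the maximum cut problem.

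Theorem \ref{uniform} addresses the third question. If the category as a whole has price elasticity $-\gamma_c$ and inventory elasticity at most $(\gamma_c-1)/\theta$ in each row of $\alpha$, then a single sell-through curve for all items earns at least the fraction
$$
\Bigl(\frac{\theta}{1+\theta}\Bigr)^{1-1/\gamma_c}
$$
of the optimum. Under the Unique Games Conjecture, and with $\gamma$ part of the input, it is NP-hard to guarantee more.

The closest earlier results known to us are the following.
\begin{itemize}
\item[(i)] For one item, an optimal markdown keeps de-seasoned sales constant under exponential demand \cite{SA} and de-seasoned revenue constant under constant elasticity \cite{Vak}. Chains of stores are treated in \cite{SAg}, and random demand in \cite{Ahn}.
\item[(ii)] For several items without inventory effects, the usual regularity assumptions make the deterministic problem concave in the sales rates \cite{GvR}. With inventory effects there are the necessary conditions of \cite{KW}.
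\end{itemize}
We know of no earlier complexity threshold or approximation guarantee for markdown with cross-inventory effects. The positive halves of our two theorems are elementary, and the work lies in showing that they cannot be improved. The idea of turning coexisting phases into a maximum cut reduction comes from spin systems \cite{Sly}, \cite{GSV}. Optimal oscillations are familiar in multisector growth theory \cite{BN}. Acyclic subgraphs were used to prove hardness of pricing with network externalities in \cite{HMS}.

\section{Preliminaries}

We use the variables of \cite{KW}, which are vectors indexed by $n$ items:
\begin{itemize}
\item inventory $I=I(t)$, with $I(0)>0$ given;
\item price $p=p(t)$;
\item rate of sales $S=-dI/dt$;
\item revenue rate $R$, with $R_i=p_iS_i$.
\end{itemize}
A seasonality common to all items disappears when cumulative seasonality is taken as time. The season is therefore $[0,1]$, and we put $\tau=1-t$. For a vector $k\ge0$ we write $I^k=\prod_jI_j^{k_j}$, with $0^0=1$.

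A \emph{policy} is an absolutely continuous, nonincreasing, nonnegative path $I(t)$ starting at $I(0)$. The markdown problem is to maximize $\int_0^1\sum_iR_i\,dt$ over policies. As in \cite{KW}, no business rules are imposed on prices. Requiring $I(1)=0$ does not change the supremum, because leftovers can be sold in an arbitrarily short final interval.

Input data are rational. To approximate the optimum within a factor $r<1$ means to compute a number that lies between $r$ times the optimum and the optimum.

\section{Cross-elasticity and cross-inventory effects}
\subsection{The demand model}

Let $\gamma>1$ and $0\le\nu<1$. Let $\alpha$ be a nonnegative matrix with rows $\alpha_i$, and let $A_i\ge0$ be base demands, not all zero. Demand is
\begin{equation}\label{model}
S_i=A_iI^{\alpha_i}\,p_i^{-\gamma}\,Z^{-\nu},\qquad Z=\sum_jA_jI^{\alpha_j}\,p_j^{1-\gamma}.
\end{equation}
For $\nu=0$ this is the constant effect model of \cite{KW}, with elasticity matrix $\Gamma$ equal to $-\gamma$ times the identity. For $\nu>0$ it has constant elasticity of substitution. If $s_j$ is the revenue share of item $j$, then
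$$
\Gamma_{ij}=-\gamma\delta_{ij}+\nu(\gamma-1)s_j,\qquad
\frac{\partial\log S_i}{\partial\log I_j}=\alpha_{ij}-\nu\sum_ls_l\alpha_{lj}.
$$
The second quantity can be negative, so the model allows demand transference. Every row of $\Gamma$ sums to $-\gamma_c$, where the \emph{category elasticity} $\gamma_c$ is given by
\begin{equation}\label{cat}
\gamma_c-1=(\gamma-1)(1-\nu).
\end{equation}
Likewise, if all rows of $\alpha$ have the same sum, the category has inventory elasticity $1-\nu$ times that sum.

\begin{remark}
We model substitution by a price index because constant positive cross-elasticities can make revenue unbounded. In the numerical example of \cite{KW} one has $(\Gamma^{-1})_{12}=-4/47$. During the first half of the season, sell half of item 1 at a constant rate and sell item 2 at rate $\eta\to0$. Then $p_1$, and with it the revenue, grows like $\eta^{-4/47}$.
\end{remark}

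Following \cite{GvR}, we take sales as the control. Put
$$
\rho=1-\frac1\gamma,\qquad \kappa=\frac{1-\nu}{1-\nu\rho}\in(0,1],\qquad\text{so that}\quad \kappa\rho=1-\frac1{\gamma_c}.
$$
By (\ref{model}), the quantity $\ell=\sum_iS_i^\rho(A_iI^{\alpha_i})^{1-\rho}$ equals $Z^{1-\nu\rho}$. Hence sales determine $Z$ and the prices, and the total revenue rate is $Z^{1-\nu}=\ell^{\kappa}$. This formula extends by continuity to zero sales and zero inventories. Measuring each item in units of its initial stock, we have $I(0)=1_n=(1,\dots,1)$ and
\begin{equation}\label{ell}
\ell=\sum_ic_iS_i^\rho\,Y_i(I),\qquad Y_i(I)=(I^{\alpha_i})^{1-\rho},\qquad F(I)=\int_0^1\ell\,dt .
\end{equation}
The coefficients $c_i\ge0$ absorb base demands and initial inventories.

\subsection{Existence and the revenue invariant}

Let $\cM$ be the set of all nonincreasing paths $(0,1)\to[0,1]^n$ with the $L^1$ metric. It is compact by Helly's theorem. Define $F$ on $\cM$ by taking for $-S$ the almost everywhere derivative, and let $F^*=\sup_{\cM}F$. Replacing $I$ by the policy $1_n-\int_0^tS\ge I$ does not decrease $F$.

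\begin{lemma}\label{exist}
$F$ is upper semicontinuous on $\cM$, so $F^*$ is attained by a policy. On every such policy $\ell$ is constant almost everywhere. The optimal revenue is $(F^*)^\kappa$.
\end{lemma}
Proof. Let $I^{(l)}\to I$, and pass to a subsequence realizing $\limsup F(I^{(l)})$. The functions $(S_i^{(l)})^\rho$ are bounded in $L^{1/\rho}$. We may therefore assume that they converge weakly to some $u_i\ge0$ and that $I^{(l)}\to I$ almost everywhere. Then $Y_i(I^{(l)})\to Y_i(I)$ in $L^{1/(1-\rho)}$, so $F(I^{(l)})\to\sum_ic_i\int u_iY_i(I)$. Weak lower semicontinuity of the norm gives $\int_t^{t'}u_i^{1/\rho}\le I_i(t)-I_i(t')$ for almost all $t<t'$. Thus $u_i\le S_i^\rho$, which proves the first claim.

Run a maximizing policy in the new time $\int_0^t(1+\eta\psi)$, where $\psi$ is bounded with mean zero and $\eta$ is small. Its value becomes $\int\ell\,(1+\eta\psi)^{1-\rho}dt$. Hence $\int\ell\psi=0$ for all such $\psi$, and $\ell\equiv F^*$. This policy earns $(F^*)^\kappa$, and by Jensen's inequality no policy earns more. \qed

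\medskip
The constancy of $\ell$ is the invariant $-\langle R,\Gamma^{-1}1_n\rangle$ of \cite[Corollary 2]{KW}, which here equals $\ell^\kappa/\gamma_c$. It allows us to work with $F$ for every $\nu$.

We will often use one consequence of H\"older's inequality. For a single item and a bounded function $y\ge0$,
\begin{equation}\label{holder}
\max\int_0^1S^\rho y^{1-\rho}dt=\Bigl(\int_0^1y\,dt\Bigr)^{1-\rho}.
\end{equation}
If $\int y>0$, the only maximizer is $I(t)=\int_t^1y\big/\int_0^1y$.

\subsection{Own effects and the concave case}

Put $q_i=1+\alpha_{ii}/(\gamma-1)$ and $z_i=I_i^{q_i}$. This is a bijection on policies, and
$$
S_i^\rho I_i^{(1-\rho)\alpha_{ii}}=q_i^{-\rho}(-\dot z_i)^\rho .
$$
In the variables $z$ the functional again has the form (\ref{ell}), with the data changed by
\begin{equation}\label{gauge}
c_i\to c_iq_i^{-\rho},\qquad\alpha_{ii}\to0,\qquad\alpha_{ij}\to\alpha_{ij}/q_j\quad(j\ne i).
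\end{equation}
For diagonal $\alpha$, formula (\ref{holder}) gives $z_i=\tau$, and we obtain

\begin{corollary}\label{diag}
If $\alpha$ is diagonal, then $I_i=I_i(0)\,\tau^{1/q_i}$ is optimal for (\ref{model}), for all initial inventories and all $\nu$.
\end{corollary}

Suppose now that all row sums are at most $1$ after the change (\ref{gauge}). Each term of $\ell$ is then a monomial with nonnegative exponents and total degree at most $1$, so $F$ is concave. To discretize, take $h=1/L$ and vectors $1_n=x^0\ge x^1\ge\dots\ge x^L\ge0$, and put
$$
F_h(x)=h^{1-\rho}\sum_{l=1}^LE_l,\qquad E_l=\sum_ic_i\,(x_i^{l-1}-x_i^l)^\rho\,Y_i(x^l).
$$
If $x$ samples a policy $I$ at the times $lh$, then Jensen's inequality bounds $F(I)$ by the same sum with $Y_i(x^{l-1})$ in place of $Y_i(x^l)$. Telescoping gives $F(I)\le F_h(x)+h^{1-\rho}\sum c_i$.

Conversely, given $x$, sell $x^{l-1}-x^l$ at a constant rate during a period proportional to $E_l^{1/\rho}$, omitting steps with $E_l=0$. At all times this policy has $\ell\ge(\sum_lE_l^{1/\rho})^\rho\ge F_h(x)$, so it earns at least $F_h(x)^\kappa$.

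The policy $\tau1_n$ shows that $F^*\ge\frac12\sum c_i$. It therefore suffices to take $L=\lceil(4/\varepsilon)^\gamma\rceil$ and to maximize the concave function $F_h$ over its polytope with error $\frac\varepsilon4\sum c_i$. The ellipsoid method does this in polynomial time \cite{GLS}. We have proved

\begin{proposition}\label{easy}
Fix $\gamma$ and $\nu$. If the row sums of $\alpha$ are at most $1$ after the change (\ref{gauge}), then $F$ is concave in the new variables. From the data of (\ref{ell}) one can find a policy earning at least $1-\varepsilon$ times the optimum, in time polynomial in the input size and $1/\varepsilon$.
\end{proposition}

\section{Second Order Conditions}

In this section and in Section 5.1, $\alpha$ has zero diagonal and all $c_i$ are positive. Fix rational numbers $\rho\in(0,1)$ and $\bar\alpha>1$.

Call an instance of (\ref{ell}) a \emph{switch} if there is a permutation $\iota$ of the items, of order two and preserving $c$ and $\alpha$, that fixes no maximizer of $F$. The paths fixed by $\iota$ form a closed subset of $\cM$. An equivalent condition is therefore that the maximum of $F$ over these symmetric paths is less than $F^*$. We will construct a switch whose row sums are at most $\bar\alpha$.

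\subsection{A ring of items}

Let $\beta>1$ be close to $1$, and put $b=(1-\rho)\beta$ and $m=\rho+b>1$. Take $2N$ items indexed modulo $2N$. Define numbers $r_i$ and $a_i$ that depend only on the parity of $i$:
$$
r_0=b,\qquad r_1=\rho,\qquad a_0=\frac12,\qquad a_1=\frac{\rho^2}{\rho^2+b^2}.
$$
They satisfy $r_0+r_1=m$ and
\begin{equation}\label{foc}
\rho r_i/a_i=\rho r_i+b\,r_{i-1}.
\end{equation}
For $\Lambda>0$ introduce the variables
$$
s=-\Lambda\log\tau,\qquad J_i=e^{a_is}I_i,\qquad X_i=J_i-J_i'/a_i=\frac{\tau^{1-\Lambda a_i}S_i}{\Lambda a_i},
$$
where a prime denotes $d/ds$. The ring functional is
\begin{equation}\label{ring}
F_N=\int_0^\infty e^{-s}\sum_ir_iX_i^\rho J_{i+1}^b\,ds
=\int_0^1\sum_i\frac{\Lambda r_i}{(\Lambda a_i)^{\rho}}\,\tau^{\sigma_i}S_i^\rho I_{i+1}^b\,dt,
\end{equation}
where $\sigma_i=\Lambda(1-\rho a_i-ba_{i+1})-(1-\rho)$. For $\beta$ near $1$ we have $\rho a_i+ba_{i+1}<1$, and we take a rational $\Lambda$ so large that $\sigma_0,\sigma_1>0$.

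Thus item $i$ feels the inventory of item $i+1$ with effect $\beta$. It also has a seasonality $\tau^{\sigma_i}$ of its own, which is removed in Section 4.4. The policy $J\equiv1$ has value $Nm$. It is a constant revenue policy when $1-e^{-s}$ is taken as time.

\subsection{The ring of two items}

\begin{lemma}\label{two}
If $\beta>1$ is close enough to $1$, then $\max F_1=m$.
\end{lemma}
Proof. We construct a verification function on the quadrant $J_0,J_1\ge0$. Put
$$
M=\frac1{m^2}\sum_{i=0,1}\frac{\rho r_i}{a_i}J_i,\qquad G=a_1J_0+a_0J_1,\qquad\Delta=J_0-J_1,
$$
$$
V=mM^m-\varepsilon\Delta^2G^{m-2},\qquad\pi_i=\frac{a_i}{\rho r_i}\frac{\partial V}{\partial J_i}.
$$
For $(\varepsilon,\beta)$ near $(0,1)$, the homogeneous functions $V$ and $\pi_i$ are positive away from the origin. Define
$$
D=\sum_{i=0,1}r_i\bigl[(1-\rho)J_{i+1}^\beta\pi_i^{1-\gamma}+\rho\,\pi_iJ_i\bigr]-V .
$$
Young's inequality gives $X_i^\rho J_{i+1}^b\le\rho\pi_iX_i+(1-\rho)J_{i+1}^\beta\pi_i^{1-\gamma}$. Since $J_i'=a_i(J_i-X_i)$, along any policy
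$$
e^{-s}\sum_ir_iX_i^\rho J_{i+1}^b+\frac{d}{ds}\bigl(e^{-s}V\bigr)\le e^{-s}D .
$$
At the origin the left side vanishes. By (\ref{foc}), $M(1,1)=1$. So if $D\le0$, integration and $V\ge0$ give $F_1\le V(1,1)=m$.

It remains to arrange that $D\le0$. The function $D$ is homogeneous of degree $m$, because $\beta+(m-1)(1-\gamma)=m$. We may therefore restrict it to the segment $J_0+J_1=2$, parametrized by $\Delta\in[-2,2]$.

At $J=(1,1)$ we have $\pi_i=1$ and $D=0$ for all $\varepsilon$ and $\beta$. The gradient of $D$ also vanishes there. Indeed, the derivative of each bracket with respect to $\pi_i$ is zero, and the remaining contribution to $\partial D/\partial J_i$ is $br_{i-1}+\rho r_i-\rho r_i/a_i=0$. Hence $D/\Delta^2$ extends to a continuous function of $(\Delta,\varepsilon,\beta)$. For $\beta=1$ this function is smooth in $(\Delta,\varepsilon)$.

Let $\beta=1$, so that $m=1$ and $V=M+\varepsilon\Phi$ with $\Phi=-\Delta^2/G$. At $\varepsilon=0$ we have $\pi_i\equiv1$, and (\ref{foc}) gives $D\equiv0$. Moreover
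$$
\frac{\partial D}{\partial\varepsilon}\Big|_{\varepsilon=0}
=\Delta\Bigl(a_0\frac{\partial}{\partial J_0}-a_1\frac{\partial}{\partial J_1}\Bigr)\Phi-\Phi
=\bigl(2(a_0+a_1)-1\bigr)\Phi=-\frac{2a_1\Delta^2}{G},
$$
because the vector field in this formula annihilates $G$ and sends $\Delta$ to $(a_0+a_1)\Delta$. So we can fix a small $\varepsilon>0$ for which $D/\Delta^2<0$ on the whole segment. By compactness this persists for $\beta$ near $1$. \qed

\medskip
From now on $\beta\in(1,\bar\alpha)$ is a rational number for which Lemma \ref{two} holds.

\subsection{Long rings}

Let $J=1+\eta u$, where $u$ is smooth with compact support in $(0,\infty)$. For small $|\eta|$ this is a policy. Since $\int e^{-s}u_i'=\int e^{-s}u_i$, the first derivative of $F_N$ at $\eta=0$ vanishes by (\ref{foc}). After completing a square, the second derivative is
\begin{equation}\label{second}
Q(u)=\int_0^\infty e^{-s}\sum_ir_i\Bigl[b(\beta-1)|u_{i+1}|^2-\rho(1-\rho)\bigl|u_i-u_i'/a_i-\beta u_{i+1}\bigr|^2\Bigr]ds .
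\end{equation}
Complex $u$ may be used to test its sign, since $Q(u)=Q(\mathrm{Re}\,u)+Q(\mathrm{Im}\,u)$.

\begin{lemma}\label{long}
For every sufficiently large $N$, $\max F_N>Nm$.
\end{lemma}
Proof. On the line $\mathrm{Re}\,z=1/2$ consider
$$
\lambda_*=(1-z/a_0)(1-z/a_1)/\beta^2 .
$$
It vanishes at $z=a_0=1/2$ and is unbounded, so we can fix $z$ on this line with $|\lambda_*|=1$. Let $\lambda$ be an $N$-th root of unity nearest to $\lambda_*$, and put
$$
\xi_{2j}=\lambda^j,\qquad\xi_{2j+1}=\lambda^j(1-z/a_0)/\beta,\qquad u_i=\xi_i\,e^{zs}\chi(s/L).
$$
Here $\chi$ is a real smooth function with compact support in $(0,\infty)$ and $\int\chi^2=1$. The number $(1-z/a_i)\xi_i-\beta\xi_{i+1}$ is zero for even $i$ and has modulus $\beta|\lambda-\lambda_*|$ for odd $i$. Since $e^{-s}|e^{zs}|^2=1$,
$$
\lim_{L\to\infty}\frac{Q(u)}L\ \ge\ Nr_1\bigl[b(\beta-1)-\rho(1-\rho)\beta^2|\lambda-\lambda_*|^2\bigr].
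$$
This is positive for large $N$, so $J\equiv1$ is not a maximizer. \qed

\medskip
Let $N$ be the least power of two for which $\max F_N>Nm$. By Lemma \ref{two}, $N\ge2$. The half turn $\iota:i\mapsto i+N$ therefore preserves parity and is a symmetry of $F_N$. On paths fixed by $\iota$ we have $F_N=2F_{N/2}\le Nm$. So this ring has the defining property of a switch.

\subsection{Removing the seasonality}

An \emph{instance with a clock of order $K$} is a functional (\ref{ell}) in which the $Y_i$ may also depend on one uncontrolled coordinate equal to $\tau^K$. The exponent of that coordinate is counted in the row sums. Such a functional is upper semicontinuous, by the proof of Lemma \ref{exist}. The ring is of this kind, with clock exponents $\gamma\sigma_i/K$. For a large integer $K$ its row sums $\beta+\gamma\sigma_i/K$ are at most $\bar\alpha$.

We lower the order one step at a time. Given $F$ with a clock of order $K\ge1$, turn the clock into a controlled item $I_*$, fixed by $\iota$. Consider
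$$
F+CF_*,\qquad F_*=\int_0^1S_*^\rho\,(\tau^{K-1})^{1-\rho}dt .
$$
This is an instance with a clock of order $K-1$, and the new row has sum $1$. By (\ref{holder}), the only maximizer of $F_*$ is $I_*=\tau^K$. We claim that
\begin{equation}\label{limit}
\max(F+CF_*)-C\max F_*\ \longrightarrow\ \max\{F:\ I_*=\tau^K\}\qquad(C\to\infty).
\end{equation}
The left side is at least the right side. Since $F$ is bounded, maximizers of $F+CF_*$ satisfy $F_*\to\max F_*$. Their limit points therefore have $I_*=\tau^K$, and upper semicontinuity of $F$ proves (\ref{limit}).

The same argument proves (\ref{limit}) with both maxima restricted to symmetric paths. So for large $C$ the symmetric maximum remains strictly below the unrestricted one. After $K$ steps the clock is $\tau^0=1$ and can be dropped. We have established

\begin{proposition}\label{switch}
For all rational $\gamma>1$ and $\bar\alpha>1$ there is a switch whose matrix $\alpha$ is rational, has zero diagonal and has row sums at most $\bar\alpha$.
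\end{proposition}

\section{Tractable versus intractable markdown}
\subsection{Selecting two optimal policies}

We do not know the maximizers of a switch, and there may be infinitely many of them. We will single out one pair by adding auxiliary items.

A \emph{probe} is an additional item whose inventory affects no item. If its row in $\alpha$ is $k$ and its coefficient is $c$, then by (\ref{holder}) its optimal contribution to $F$ is $cP_k(I)$, where
$$
P_k(I)=\Bigl(\int_0^1I^k\,dt\Bigr)^{1-\rho}\in[0,1].
$$
Each $P_k$ is continuous on $\cM$. Thus any finite positive combination of the $P_k$ with $\sum_jk_j\le1$ can be added to the objective without violating the bound on row sums.

Take the switch of Proposition \ref{switch}. Attach to each item $j$ a probe that depends on $I_j$ alone, with exponent $1/2$. Give these probes a common small coefficient, and extend $\iota$ to them. The result is still a switch. From now on $F$ denotes this enlarged switch, $n$ the number of all its items, and $\cK\subset\cM$ its set of maximizers. The set $\cK$ is compact, and $\iota$ acts on it without fixed points.

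\begin{lemma}\label{regular}
Every $I\in\cK$ is a policy that is positive and continuously differentiable on $[0,1)$. Its initial sales vector $v=S(0)$ is positive and determines $I$ within $\cK$.
\end{lemma}
Proof. Let $j$ be one of the original items. If $I_j\ne1-\int_0^tS_j$, passing to the latter path hurts no item and strictly helps the probe of $j$. Suppose next that $I_j=0$ on an interval $(t_0,1)$. Replacing $I_j$ by $\eta+(1-\eta)I_j\ge I_j$ costs item $j$ an amount $O(\eta)$ and hurts no other item, while its probe gains at least a constant times $\eta^{1/2}$. Both cases contradict optimality. So the original items follow policies that are positive on $[0,1)$, and by (\ref{holder}) so do their probes.

Now let $j$ be any item and let $t_1<1$. Suppose that $S_j=0$ on a set $E\subset[0,t_1]$ of positive measure. Replace $S_j$ by $(1-\eta)S_j+\eta1_E$. The new inventory is at least $(1-\eta)I_j$, so the losses are $O(\eta)$, while the gain on $E$ is at least a constant times $\eta^\rho$. Hence $S_j>0$ almost everywhere.

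We may therefore vary $S_j$ by any bounded function of mean zero supported on a set $\{t\le t_1:S_j(t)>\epsilon\}$, $\epsilon>0$. Put $\mu_j=\rho c_jY_j(I)S_j^{\rho-1}$. Stationarity says that $\mu_j(t)-\int_t^{t_1}\partial\ell/\partial I_j$ is constant almost everywhere on $[0,t_1]$. So $\mu_j$ has a continuous nonincreasing version on $[0,1)$. It is positive almost everywhere, hence everywhere. Thus $(I,\mu)$ solves
$$
\dot I_j=-\bigl(\rho c_jY_j(I)/\mu_j\bigr)^\gamma,\qquad\dot\mu_j=-\partial\ell/\partial I_j ,
$$
which is a smooth autonomous system on the positive orthant. Its initial data are determined by $v$. \qed

\begin{lemma}\label{select}
There are $\phi\in\cK$ and a continuous $\iota$-invariant function $U$ on $\cM$ whose maximizers on $\cK$ are exactly $\phi$ and $\iota\phi$. The function $U$ is a uniform limit of finite positive combinations of the $P_k$ with rational $k$ and $\sum_jk_j\le1$.
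\end{lemma}
Proof. Enumerate the rational vectors $k>0$ with $\sum_jk_j\le1$ as $k^1,k^2,\dots$, and put $U_l(I)=P_{k^l}(I)+P_{k^l}(\iota I)$. We first show that these functions separate the orbits of $\iota$ in $\cK$.

Suppose that $I,\tilde I\in\cK$ satisfy $U_l(I)=U_l(\tilde I)$ for all $l$, and let $v,\tilde v$ be their initial sales vectors. The function $k\mapsto P_k(I)$ is real analytic on the positive orthant, being a power of a positive Laplace transform. Hence
$$
P_k(I)+P_k(\iota I)=P_k(\tilde I)+P_k(\iota\tilde I)\qquad\text{for all }k>0.
$$
The function $I^k$ is nonincreasing in $t$ and equals $\exp(-\langle k,v\rangle t+o(t))$ near $t=0$. So $L\int_0^1I^{Lk}dt\to1/\langle k,v\rangle$ as $L\to\infty$, and therefore
$$
\langle k,v\rangle^{\rho-1}+\langle k,\iota v\rangle^{\rho-1}=\langle k,\tilde v\rangle^{\rho-1}+\langle k,\iota\tilde v\rangle^{\rho-1}.
$$
Compare values, gradients and Hessians at $k=1_n$. They show in turn that the coordinate sum of $v$, the vector $v+\iota v$ and the tensor $v^{\otimes2}+(\iota v)^{\otimes2}$ are the same for $\tilde v$. Then $(v-\iota v)^{\otimes2}$ is also the same, so $\tilde v-\iota\tilde v=\pm(v-\iota v)$. It follows that $\tilde v\in\{v,\iota v\}$, and by Lemma \ref{regular}, $\tilde I\in\{I,\iota I\}$.

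Now let $\phi$ maximize $\sum_l2^{-l}U_l^2$ on $\cK$, and put $U=\sum_l2^{-l}U_l(\phi)\,U_l$. For $I\in\cK$, the Cauchy--Schwarz inequality gives $U(I)\le U(\phi)$, with equality only if $U_l(I)=U_l(\phi)$ for all $l$. \qed

\subsection{The threshold}

\begin{theorem}\label{threshold}
Fix rational numbers $\gamma>1$, $\nu\in[0,1)$ and $\aown,\across\ge0$. Consider the markdown problems for (\ref{model}) with any number of items, any base demands and initial inventories, and any matrix $\alpha\ge0$ such that
$$
\alpha_{ii}=\aown,\qquad\sum_{j\ne i}\alpha_{ij}\le\across\qquad\text{for all }i.
$$
\begin{itemize}
\item[(i)] If (\ref{cond}) holds, a policy earning at least $1-\varepsilon$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$.
\item[(ii)] If (\ref{cond}) fails, there is $\zeta>0$ such that it is NP-hard to approximate the optimal revenue within the factor $1-\zeta$.
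\end{itemize}
\end{theorem}
Proof. The change (\ref{gauge}) identifies these problems with those that have zero diagonal and row sums at most $\bar\alpha=\across/(1+\aown/(\gamma-1))$. Part (i) is therefore Proposition \ref{easy}.

Let $\bar\alpha>1$. By Lemma \ref{exist} it suffices to show that $F^*$ is hard to approximate. Maximum cut is APX-hard on cubic graphs \cite{AK}. Since a maximum cut contains at least half of the edges, there is $\zeta_0>0$ such that it is NP-hard to estimate its size with error $\zeta_0|\mathcal E|$ in a cubic graph $(\mathcal V,\mathcal E)$.

\emph{The edge term.} For paths $I,\tilde I$ of two copies of the switch, put
$$
W(I,\tilde I)=\sum_{j=1}^n\Bigl(\int_0^1\sqrt{I_j\,(\iota\tilde I)_j}\;dt\Bigr)^{1-\rho}\in[0,n].
$$
This is the contribution of $n$ probes with row sum $1$. It is continuous, symmetric in its arguments, and unchanged when $\iota$ is applied to both. Let $W_0=W(\phi,\phi)$ and $W_1=W(\phi,\iota\phi)$. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
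$$
\Bigl(\int\sqrt{\phi_j\,(\iota\phi)_j}\Bigr)^{1-\rho}\le\frac12\Bigl(\int\phi_j\Bigr)^{1-\rho}+\frac12\Bigl(\int(\iota\phi)_j\Bigr)^{1-\rho},
$$
with equality only if $\phi_j=(\iota\phi)_j$. Summing over $j$ and using $\phi\ne\iota\phi$, we get $W_0<W_1$.

Put $\epsilon=\zeta_0(W_1-W_0)/4$. Choose an open neighborhood $O$ of $\phi$, disjoint from $\iota O$, such that $|W-W_0|\le\epsilon$ on $O\times O$ and $|W-W_1|\le\epsilon$ on $O\times\iota O$.

\emph{The vertex term.} Let $\mathcal N$ be the complement of $O\cup\iota O$ in $\cM$. By Lemma \ref{select}, the compact set $\{I\in\mathcal N:U(I)\ge U(\phi)\}$ does not meet $\cK$. So $F$ is bounded away from $F(\phi)$ on this set. Fix $\delta>0$ so small that $H=F+\delta U$ is less than $H(\phi)$ there. On the rest of $\mathcal N$ we also have $H<H(\phi)$, since $F\le F(\phi)$ and $U<U(\phi)$. By upper semicontinuity there is $g>0$ such that
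$$
H\le H^*-g\quad\text{on }\mathcal N,\qquad\text{where }H^*=\max_{\cM}H .
$$
The maximum $H^*$ is attained at some $\phi^*\in O$ and at $\iota\phi^*$.

\emph{The reduction.} Place a copy of the switch at each vertex, put $\delta'=g/(3n)$, and maximize
\begin{equation}\label{total}
\sum_{u\in\mathcal V}H(I^{(u)})+\delta'\sum_{uw\in\mathcal E}W(I^{(u)},I^{(w)}).
\end{equation}
If $I^{(u)}\in\mathcal N$, replacing it by $\phi^*$ gains at least $g$ at the vertex and loses at most $3n\delta'=g$ on its edges. So we may assume that every $I^{(u)}$ lies in $O$ or in $\iota O$, and this defines a cut. Conversely, every cut is realized by $\phi^*$ and $\iota\phi^*$. If $\mathrm{cut}$ denotes the size of a maximum cut, the maximum of (\ref{total}) is therefore within $\delta'\epsilon|\mathcal E|$ of
\begin{equation}\label{value}
H^*|\mathcal V|+\delta'\bigl(W_0|\mathcal E|+(W_1-W_0)\,\mathrm{cut}\bigr).
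\end{equation}

Replace $U$ by a finite combination of probes, and round all base demands to rationals. This can be done once, independently of the graph, so that the maximum changes by at most another $\delta'\epsilon|\mathcal E|$. The result is a markdown instance with $O(|\mathcal E|)$ items, row sums at most $\bar\alpha$ and value $O(|\mathcal E|)$.

An approximation of its value with a small enough constant relative error gives (\ref{value}) with error at most $3\delta'\epsilon|\mathcal E|$. The constants in (\ref{value}) do not depend on the graph and are needed only to a fixed precision. We thus obtain $\mathrm{cut}$ with error at most $\zeta_0|\mathcal E|$. \qed

\begin{remark}
The hard instances are sparse: every item interacts through $\alpha$ with a bounded number of others, and the coefficients come from a fixed finite set. For $\nu=0$ they have no cross-elasticity at all. Note also that in (\ref{cond}) a stronger own effect enlarges the tractable range.
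\end{remark}

\section{A closed form policy}
\subsection{Uniform markdown}

Fix rational numbers $\gamma_c>1$ and $\theta>0$. Let $\mathcal C(\gamma_c,\theta)$ be the class of all models (\ref{model}) with category elasticity $\gamma_c$ in which
$$
(1-\nu)\sum_j\alpha_{ij}\le(\gamma_c-1)/\theta\qquad\text{for all }i.
$$
By (\ref{cat}), this says that the row sums of $\alpha$ are at most $(\gamma-1)/\theta$. The pair $(\gamma,\nu)$ is now part of the input. Put $a=\theta/(1+\theta)$. The \emph{uniform markdown} applies the one-item curve of \cite{Vak} to every item:
\begin{equation}\label{curve}
I(t)=I(0)\,\tau^a .
\end{equation}
When all row sums equal $(\gamma-1)/\theta$, it keeps every item's revenue constant and has $p(t)=p(0)\tau^{1-a}$. It is then the same percentage discount across the category.

\begin{theorem}\label{uniform}
\
\begin{itemize}
\item[(i)] For every model in $\mathcal C(\gamma_c,\theta)$ and all initial inventories, the policy (\ref{curve}) earns at least $a^{1-1/\gamma_c}$ times the optimal revenue.
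\item[(ii)] Assume the Unique Games Conjecture. For every $\varepsilon>0$ it is NP-hard to approximate the optimal revenue on $\mathcal C(\gamma_c,\theta)$ within the factor $a^{1-1/\gamma_c}+\varepsilon$.
\end{itemize}
\end{theorem}

The conjecture is due to Khot \cite{Khot}. A proof has been announced in \cite{UG}, but we keep it as a hypothesis. Theorem \ref{threshold} does not use it.

\medskip
Proof of (i). Since $Y_i\le1$, formula (\ref{holder}) gives $F^*\le\sum c_i$. Along (\ref{curve}) we have $Y_i\ge\tau^{a\rho/\theta}$. As $a-1+a/\theta=0$, it follows that $\ell\ge a^\rho\sum c_i$ at all times. Raise this to the power $\kappa$ and apply Lemma \ref{exist}. \qed

\subsection{Optimality of the guarantee}

Consider a directed graph without loops on $n$ vertices, with edge weights $w_{ij}\ge0$ of total $1$. We use the theorem of \cite{GHMRC}: under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish the two cases
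\begin{itemize}
\item[(Y)] some ordering of the vertices has forward weight at least $1-\eta$;
\item[(N)] every ordering has forward weight at most $1/2+\eta$.
\end{itemize}
In case (N), reversing the ordering shows that forward and backward weights always differ by at most $2\eta$. We need a continuous version of this fact.

\begin{lemma}\label{skew}
In case (N), let $f_j$ and $g_j$ be continuous nonincreasing functions on $[0,1]$ that go from $1$ to $0$. Then
$$
B(f,g)=\sum_{i,j}(w_{ij}-w_{ji})\int_0^1f_j\,(-dg_i)\ \le\ 6\eta .
$$
\end{lemma}
Proof. Order the vertices by independent random times with survival functions $f_j$. The expected forward weight minus the expected backward weight is $B(f,f)$. Hence $|B(f,f)|\le2\eta$. Integration by parts gives $\int f_j(-dg_i)+\int g_i(-df_j)=1$, and the numbers $w_{ij}-w_{ji}$ sum to zero. So $B(f,g)=B(g,f)$. With $h=(f+g)/2$ we obtain $B(f,g)=2B(h,h)-\frac12B(f,f)-\frac12B(g,g)\le6\eta$. \qed

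\medskip
Proof of Theorem \ref{uniform} (ii). Let $d_j=\sum_kw_{jk}$ and $d_j'=\sum_iw_{ij}$. Place the vertices with $d_j>d_j'$ first, and order each of the two groups at random. In expectation, forward weight exceeds backward weight by $\frac12\sum_j|d_j-d_j'|$. If this number exceeds $2\eta$, we are not in case (N), and we output a fixed instance with optimal revenue $1$. So assume that
\begin{equation}\label{balance}
\sum_j\max(d_j'-d_j,0)\le2\eta .
\end{equation}

Let $\Pi_{ij}=w_{ij}/d_i$, with $\Pi_{ij}=\delta_{ij}$ when $d_i=0$. Choose the least integer $\gamma\ge\gamma_c$ with $n^{-1/\gamma}\ge1-\eta$, and define $\nu$ by (\ref{cat}). Take one item for each vertex, with unit initial inventories and
$$
A_i=d_i^{\,\gamma},\qquad\alpha=\frac{\gamma-1}{\theta}\,\Pi^2 .
$$
This model lies in $\mathcal C(\gamma_c,\theta)$, and
$$
F=\int_0^1\sum_id_i\,(\varphi_iS_i)^\rho\,dt,\qquad\varphi_i=\prod_kI_k^{(\Pi^2)_{ik}/\theta}.
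$$

\emph{Case (N).} It suffices to consider policies with $I(1)=0$. Put $g_j=\sum_k\Pi_{jk}I_k$ and $f_j=g_j^{1/\theta}$. Two applications of the arithmetic--geometric mean inequality give $\varphi_i\le\prod_jf_j^{\Pi_{ij}}\le\sum_j\Pi_{ij}f_j$. By Lemma \ref{skew},
\begin{align*}
\sum_id_i\int\varphi_iS_i\,dt\ &\le\ \sum_{i,j}w_{ij}\int f_j\,(-dI_i)\\
&=\ B(f,I)+\sum_jd_j\int g_j^{1/\theta}(-dg_j)\ \le\ 6\eta+a .
\end{align*}
Jensen's inequality gives $F^*\le(a+6\eta)^\rho$. So the optimal revenue is at most $(a+6\eta)^{1-1/\gamma_c}$.

\emph{Case (Y).} Sell the items one after another in the good ordering. Take each from $1$ down to $\eta$ at a constant rate in time $1/n$. Let $e_i$ be the sum of $(\Pi^2)_{ik}$ over all $k$ that do not come strictly after $i$. While item $i$ is on sale, $\varphi_i\ge\eta^{e_i/\theta}$.

Consider two steps of the random walk $\Pi$ started from the distribution $d$. The first step fails to go forward with probability at most $\eta$. The second step starts from $d'$, so by (\ref{balance}) it fails with probability at most $3\eta$. Hence $\sum_id_ie_i\le4\eta$, and by convexity
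$$
F^*\ \ge\ n^{-1/\gamma}(1-\eta)\sum_id_i\,\eta^{e_i/\theta}\ \ge\ (1-\eta)^2\,\eta^{4\eta/\theta}.
$$
Since $F^*\le1$, the optimal revenue $(F^*)^\kappa$ is at least as large.

As $\eta\to0$, the bounds in the two cases tend to $a^{1-1/\gamma_c}$ and to $1$. \qed

\subsection{Concrete examples}

Take four items in a ring, with $\gamma=2$, equal base demands and inventories, and $\alpha_{j,j+1}=\beta$ as the only nonzero effects. The constant revenue policy is (\ref{curve}) with $a=1/(1+\beta)$. It is optimal if and only if $\beta\le1$.

Indeed, for $\beta\le1$ the functional is concave, so averaging over rotations reduces the problem to one item with own effect $\beta$. Corollary \ref{diag} then applies. For $\beta>1$, formulas (\ref{foc})--(\ref{second}) hold with $r_j=1$, $a_j=a$, $\Lambda=1$ and $\sigma_j=0$. Take $u_j=\mathrm i^{\,j}e^{zs}\chi(s/L)$, where $\mathrm i^2=-1$ and $z=1/2-\mathrm ia\beta$. Then
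$$
\frac{Q(u)}{4L}\ \longrightarrow\ \frac{\beta(\beta-1)}2-\frac{(\beta-1)^2}{16}\ >\ 0 .
$$
So the policy satisfies the first order conditions and keeps the invariant constant, but it is not even a local maximum.

Next take a category with price elasticity $-2$ and inventory elasticity $0.5$. Then $\theta=2$, and the uniform markdown secures $\sqrt{2/3}\approx81.6\%$ of the optimum. These moderate aggregate figures are compatible with either side of (\ref{cond}). If $\gamma=2$, the row sums of $\alpha$ are $0.5$ and the problem is concave. If the items are closer substitutes, say $\gamma=5$, the row sums are $2$. The split $\aown=0.5$, $\across=1.5$ then exceeds the threshold $1.125$.

\section{In Conclusion: Limits of Direct Methods}

For the model (\ref{model}), the direct methods recommended in \cite{KW} succeed in the range (\ref{cond}). Outside that range no polynomial time method reaches every prescribed accuracy on all instances, unless P${}={}$NP. The constant revenue rule may then fail to be optimal. Applied uniformly, it still has the best worst-case guarantee that an efficient algorithm can give in terms of the two category elasticities, assuming the Unique Games Conjecture and P${}\ne{}$NP.

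Our proof gives no explicit value for $\zeta$ in Theorem \ref{threshold}, and the hard instances of Theorem \ref{uniform} have $\gamma$ of order $\log n$. The best approximation factor for a fixed $\gamma$ beyond the threshold therefore remains open. So does the corresponding threshold for exponential demand.

\end{document}
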